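# Eigenfunction enrichment of additive average Schwarz in two dimensions: sharp spectral bounds and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marcinkowski and Rahman enrich the coarse space of the additive average Schwarz method with $M$ local eigenfunctions, of type SUBD or LAYER, and state the condition number bound $\kappa\lesssim\lambda_{M+1}n$, where $n=H/h$. We determine how far this bound can be improved for linear elements in two dimensions with exact solvers. Our upper bounds hold for quasi-uniform meshes and shape regular subdomains, and our lower bounds use uniform meshes and square subdomains. For SUBD we prove
$$\kappa\lesssim\max_{1\le j\le n}\ \ln\frac{en}{j}\ \sum_{i\le j}\min(\lambda_i,\lambda_{M+1}),$$
maximized over the subdomains. If $M\le n^2/4$, this is sharp for every prescribed upper envelope of the discarded eigenvalues. For LAYER the stated bound is false. It has to be multiplied by $\min(n,\rho)$, where $\rho$ is the ratio of the minima of the coefficient over the boundary layer and over the subdomain. Finally, for $M+1\le n/48$, we bound the worst case of the best enrichment of any kind by one expression, from above with $2M$ functions and from below with $M$.

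**Keywords:** domain decomposition, additive average Schwarz, adaptive coarse space, lower bounds

## 1 Introduction

The additive average Schwarz method combines Dirichlet solves on non-overlapping subdomains with a coarse space whose functions take a single value at the interior nodes of each subdomain. To handle multiscale coefficients, Marcinkowski and Rahman [5] add $M$ eigenfunctions per subdomain. Their eigenvalue problems compare the local stiffness matrix with the one obtained by lowering the coefficient to its minimum, either in the whole subdomain (SUBD) or in the layer of elements along its boundary (LAYER). For both types they state
$$\kappa\lesssim\lambda_{M+1}\,n,\qquad n=H/h,\tag{1}$$
where $\lambda_{M+1}$ is the largest discarded eigenvalue. We ask for the best bound that the discarded eigenvalues can give, and for what could be gained by choosing other functions.

The method goes back to Bjørstad, Dryja and Vainikko [1], who proved $\kappa\lesssim n$ for coefficients that are constant in each subdomain. For general coefficients, Dryja and Sarkis [2] bounded $\kappa$ by $n^2$ times the contrast in the layers. After [5], Yu, Dryja and Sarkis [9] introduced the NOSAS methods, whose enrichment comes from a Schur complement eigenvalue problem and is locally optimal for its dimension. They relate the number of functions needed to the number of high-coefficient islands touching the interface. We know of no earlier estimate for these enriched methods that uses the whole spectrum and has a matching lower bound.

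We prove three results in two dimensions. The lower bounds in all three are for uniform meshes with square subdomains.

* **SUBD (Theorem 1).** The product in (1) can be replaced by the expression in the abstract. For $M\le n^2/4$, no smaller bound follows from upper bounds on the discarded eigenvalues. For instance, if only a fixed number of eigenvalues are large, then $\kappa\lesssim n+\lambda_{M+1}\ln(en)$.
* **LAYER (Theorem 2).** Estimate (1) fails, and we find the sharp replacement. There is a coefficient for which all LAYER eigenvalues equal one, while $\kappa\gtrsim n^2$ without enrichment. For this coefficient, any enrichment needs at least of the order of $\sqrt n$ functions to reach $\kappa\lesssim n$.
* **Arbitrary enrichment (Theorem 3).** For $M+1\le n/48$, we find the worst case of the best enrichment in terms of the SUBD eigenvalues, up to a factor two in its dimension. It is smaller than the worst case of SUBD by the factor $M+1$, up to $\ln\ln n$. This also gives a priori estimates for NOSAS.

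Several tools are borrowed. The comparison of eigenvalues with nodal values of the coefficient is in the spirit of Gergelits, Mardal, Nielsen and Strakoš [3]. Our weighted trace estimates use Maz'ya's truncation argument [6], and Solomyak's partition argument and doubly exponential scales [7]; see [4, Lemma 3.2] for the resulting $L\log L$ bound on Steklov eigenvalues. The new ingredients are the conversion of the eigenfunction enrichment into a boundary weight (Lemma 2) and the extremal coefficients. Statements of [5] are quoted from its arXiv version.

We write $x\lesssim y$, or $y\gtrsim x$, if $x\le Cy$ with $C$ depending only on the regularity of the mesh and the subdomains. We write $x\asymp y$ if $x\lesssim y\lesssim x$.

Sections 2–4 describe the discrete problem, the method and the coarse spaces. Section 5 states the theorems and proves the upper bounds. Section 6 constructs the extremal coefficients.

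## 2 Discrete problem

Let $T_h$ be a quasi-uniform triangulation of a polygon $\Omega\subset\mathbb R^2$, and let $V^h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions. The nodal function of a node $x$ is $\phi_x$. The coefficient $\alpha>0$ is constant on each triangle. The discrete problem is to find $u_h^*\in V^h$ with
$$a(u_h^*,v):=\int_\Omega\alpha\nabla u_h^*\cdot\nabla v\,dx=\int_\Omega fv\,dx\qquad\forall v\in V^h .$$
For any bilinear form we abbreviate $a(v,v)$ to $a(v)$.

The domain is partitioned into subdomains $\Omega_1,\dots,\Omega_N$ made of triangles. We assume that they are *shape regular*: each is the image of $(0,H)^2$ under a bi-Lipschitz map with uniformly bounded constants. We put $n=H/h\ge1$ and let $a_k$ be the part of $a$ coming from $\Omega_k$.

The layer $\Omega_k^\delta$ consists of the triangles of $\Omega_k$ that touch $\partial\Omega_k$. We set
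$$\underline\alpha_k=\min_{\Omega_k}\alpha,\qquad\underline\alpha_{k,\delta}=\min_{\Omega_k^\delta}\alpha,\qquad\rho_k=\underline\alpha_{k,\delta}/\underline\alpha_k\ge1 .$$
Let $\partial\Omega_{k,h}$ be the set of nodes on $\partial\Omega_k$, and let $\bar u_k$ be the arithmetic mean of $u$ over this set. The trace and Poincaré inequalities give the standard estimate
$$\sum_{y\in\partial\Omega_{k,h}}(u(y)-\bar u_k)^2\asymp h^{-1}\|u-\bar u_k\|^2_{L^2(\partial\Omega_k)}\lesssim n\,|u|^2_{H^1(\Omega_k)}.\tag{2}$$

In the *model geometry*, $\Omega$ is the unit square and the subdomains are squares of side $H\le1/2$. The mesh consists of squares of side $h$ cut in the direction $(1,1)$, and $n\ge48$ is an integer. There, $\Omega_1$ denotes a subdomain whose bottom side is not on $\partial\Omega$.

## 3 Additive Schwarz method

Let $V_k$, $k\ge1$, consist of the functions in $V^h$ that vanish outside $\Omega_k$. Let $V_0$ be a coarse space with $V^h=\sum_{k\ge0}V_k$, and let $P_k$ be the $a$-orthogonal projection onto $V_k$. We study the condition number $\kappa$ of $P=\sum_{k=0}^NP_k$.

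The local spaces are mutually orthogonal, so $P$ is a sum of two orthogonal projections and $1\le\lambda_{\max}(P)\le2$. The smallest eigenvalue is determined by the identity, cf. [8, Chapter 2],
$$a(P^{-1}u,u)=\min\Big\{\sum_{k=0}^Na(u_k):\ u=\sum_{k=0}^Nu_k,\ u_k\in V_k\Big\}.\tag{3}$$

## 4 Coarse spaces and spectral profiles

The average interpolant $I_0u\in V^h$ agrees with $u$ on all subdomain boundaries and equals $\bar u_k$ at the interior nodes of $\Omega_k$. Hence $u-I_0u=\sum_kw_k$, where $w_k\in V_k$ equals $u-\bar u_k$ at the interior nodes of $\Omega_k$. An *enrichment* is any family of subspaces $W_k\subset V_k$. Its coarse space is
$$V_0=I_0V^h+\sum_{k=1}^NW_k.\tag{4}$$

The two enrichments of [5] use the forms
$$b_k^{\rm SUBD}(v)=\underline\alpha_k\int_{\Omega_k}|\nabla v|^2,\qquad b_k^{\rm LAYER}(v)=\underline\alpha_{k,\delta}\int_{\Omega_k^\delta}|\nabla v|^2+\int_{\Omega_k\setminus\Omega_k^\delta}\alpha|\nabla v|^2 .$$
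Let $\lambda_1^k\ge\lambda_2^k\ge\dots\ge1$ be the eigenvalues of $a_k$ relative to $b_k^{\rm SUBD}$ on $V_k$. Let $\nu_1^k\ge\nu_2^k\ge\dots\ge1$ be those relative to $b_k^{\rm LAYER}$. Both sequences are continued by ones.

For either type, $W_k$ is spanned by the first $M_k$ eigenfunctions. Expanding $v\in V_k$ in the eigenbasis gives, for SUBD,
$$\min_{v'\in W_k}a_k(v-v')\le\lambda^k_{M_k+1}\,b_k^{\rm SUBD}(v),\tag{5}$$
and likewise for LAYER.

An *$M$-profile* is a nonincreasing sequence $\Lambda=(\Lambda_j)_{j\ge1}$ with $\Lambda_j\ge1$ and $\Lambda_1=\dots=\Lambda_{M+1}$. Each subdomain has the $M_k$-profile
$$\Lambda_j^k=\min(\lambda_j^k,\lambda^k_{M_k+1}),$$
which depends only on $M_k$ and the discarded eigenvalues. Given a profile, we put
$$A(t)=\int_0^t\Lambda_{\lceil s\rceil}\,ds,\qquad\ell(t)=\ln\frac{en}t,\qquad t_l=ne^{1-2^l}\quad(l=0,1,\dots),$$
so that $\ell(t_l)=2^l$. For an integer $r\ge1$ we define
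$$\Phi_r(\Lambda)=\text{the sum of the $r$ largest of the numbers }2^lA(t_l),\quad l\ge0 .$$

The function $A$ is concave, so $A(Ct)\le CA(t)$ for $C\ge1$. The function $t\ell(t)$ increases on $(0,n]$. For $t_{l+1}<t\le t_l$ we have $\ell(t)A(t)\le2^{l+1}A(t_l)$. These facts give
$$\Phi_1\asymp\max_{1\le j\le n}\ell(j)\sum_{i\le j}\Lambda_i,\qquad A(n)\le\Phi_1\le\Lambda_1n .\tag{6}$$
We also have
$$\Phi_1\le\Phi_r\lesssim(1+\ln\ln(en))\,\Phi_1,\qquad\Phi_r\le2\int_0^n\Lambda_{\lceil s\rceil}\ell(s)\,ds.\tag{7}$$
Indeed, the terms with $t_l\le1$ decrease at least geometrically with ratio $2/e$, and at most $1+\log_2\ell(1)$ other terms occur. The last inequality follows from $\sum_{l:\,t_l\ge s}2^l\le2\ell(s)$.

## 5 Condition number bounds

In the lower bounds below, the coefficient equals one outside $\Omega_1$, so all eigenvalues of the other subdomains equal one. The spaces $W_k$ with $k\ne1$ may be chosen arbitrarily.

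**Theorem 1 (SUBD).**

(a) *For every coefficient and all $M_k\ge0$, the SUBD method satisfies $\kappa\lesssim\max_k\Phi_1(\Lambda^k)$.*

(b) *In the model geometry, let $0\le M\le n^2/4$ and let $\Lambda$ be any $M$-profile. There is a coefficient with $\lambda_j^1>\Lambda_1$ for $j\le M$ and $\lambda_j^1\le\Lambda_j$ for $j>M$, such that the SUBD method with $M_1=M$ has $\kappa\gtrsim\Phi_1(\Lambda)$.*

**Theorem 2 (LAYER).**

(a) *For every coefficient and all $M_k\ge0$, the LAYER method satisfies*
$$\kappa\lesssim\max_k\ \nu^k_{M_k+1}\,n\min(n,\rho_k).$$

(b) *In the model geometry, let $0\le M<n$, $\mu\ge1$ and $\rho\ge1$. There is a coefficient with $\rho_1=\rho$, $\nu_j^1>\mu$ for $j\le M$, $\nu^1_{M+1}\le\mu$ and $\nu^1_{M+2}=1$, such that the LAYER method with $M_1=M$ has $\kappa\gtrsim\mu\,n\min(n,\rho)$.*

(c) *In the model geometry, let $\alpha=n$ on $\Omega_1^\delta$ and $\alpha=1$ elsewhere. Then all $\nu_j^k$ equal one. If $M+1\le n/48$, every enrichment with $\dim W_1\le M$ has $\kappa\gtrsim n^2/(M+1)^2$.*

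**Theorem 3 (Arbitrary enrichment).** *Let $M\ge0$ and $r=M+1$.*

(a) *Let $r\le n$, and form the profiles $\Lambda^k$ with $M_k=M$. For every coefficient there is an enrichment with $\dim W_k\le2M$ and $\kappa\lesssim\max_k\Phi_r(\Lambda^k)/r$.*

(b) *In the model geometry, let $r\le n/48$ and let $\Lambda$ be any $M$-profile. There is a coefficient with $\lambda_j^1\le\Lambda_j$ for all $j$, such that every enrichment with $\dim W_1\le M$ has $\kappa\gtrsim\Phi_r(\Lambda)/r$.*

**Proof.** Each part (a) follows by summing the corresponding estimate of Lemma 5 over the subdomains and applying Lemma 1. The remaining parts are proved in Section 6. $\Box$

**Remark 1.** By (6), Theorem 1(a) implies (1) for SUBD. Three cases show the difference.

* If $\lambda_{J+1}\lesssim1$ for some $J$ with $M<J\le n$, then $\Phi_1\lesssim n+\lambda_{M+1}J\ell(J)$.
* If $\Lambda$ consists of $r=M+1\le n$ entries $\mu$ followed by ones, then $\Phi_1\asymp n+\mu r\ell(r)$. So the worst effect of a single discarded eigenvalue grows with the number of selected ones.
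* If $\Lambda_j=\max(1,n/\max(j,r))$ with $r=M+1\le n$, then $\Phi_1\asymp\Phi_r\asymp n\ell(r)^2$, by (7) and by (6) with $j\approx\sqrt{nr}$. The bounds in (1), Theorem 1 and Theorem 3 are then $n^2/r$, $n\ell(r)^2$ and $n\ell(r)^2/r$.

**Remark 2.** The proof of (1) for LAYER breaks down in the last display of the proof of [5, Lemma 2]. It uses $\underline\alpha_{k,\delta}|u|^2_{H^1(\Omega_k)}\le a_k(u)$, which can fail when $\rho_k>1$. By Theorem 2(a), estimate (1) remains true when the $\rho_k$ are bounded.

We now prove the lemmas.

### A reduction to local distances

For an enrichment, define
$$\varepsilon_k(u)=\min_{v\in W_k}a_k(w_k-v),\qquad\gamma=\max_{0\ne u\in V^h}\frac{\sum_k\varepsilon_k(u)}{a(u)} .$$

**Lemma 1.** *Every enrichment satisfies $\gamma\le1/\lambda_{\min}(P)\le\kappa\le4+6\gamma$.*

**Proof.** In any splitting in (3), $u_0$ agrees with $u$ on the subdomain boundaries. The splittings are therefore exactly
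$$u_0=I_0u+\sum_kv_k,\qquad u_k=w_k-v_k,\qquad v_k\in W_k .$$
Since $a(u_0)\le2a(u)+2\sum_{k\ge1}a(u_k)$, we obtain
$$\sum_k\varepsilon_k(u)\le a(P^{-1}u,u)\le2a(u)+3\sum_k\varepsilon_k(u).$$
Now use $1\le\lambda_{\max}(P)\le2$. $\Box$

For the rest of this section we fix $k$ and scale the coefficient so that $\underline\alpha_k=1$. We write $M=M_k$, $\lambda_j=\lambda_j^k$, $\Lambda=\Lambda^k$ and $\mu=\lambda_{M+1}$. The function $u$ is any continuous piecewise linear function on $\overline\Omega_k$. We put $U=u-\bar u_k$, $w=w_k$ and $|\cdot|_1=|\cdot|_{H^1(\Omega_k)}$, so that $|u|_1^2\le a_k(u)$.

### A spectral estimate with a boundary weight

Estimate (1) comes from applying (5) to $w$. We apply it only to a function that matches $w$ where the coefficient is large.

**Lemma 2.** *For the SUBD enrichment there is a weight $\sigma\ge0$ on $\partial\Omega_{k,h}$ such that*
$$\sum_{y\in Y}\sigma(y)\lesssim A(\#Y)\qquad\text{for all }Y\subset\partial\Omega_{k,h},\tag{8}$$
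$$\varepsilon_k(u)\lesssim\mu\,a_k(u)+\sum_{y\in\partial\Omega_{k,h}}\sigma(y)U(y)^2\qquad\text{for all }u.\tag{9}$$

**Proof.** *Step 1: counting large coefficients.* For an interior node $x$, let $\alpha_x$ be the largest value of $\alpha$ on the triangles at $x$. By the regularity of the mesh, $\alpha_x|\phi_x|_1^2\le C_0a_k(\phi_x)$ for some $C_0\ge1$. Moreover, the nodes can be coloured with $C_1\lesssim1$ colours so that nodes of one colour share no triangle. We claim that
$$\#\{x:\alpha_x>C_0\lambda_j\}\le C_1(j-1)\qquad(j\ge1).$$
Otherwise $j$ of these nodes have the same colour. Then $a_k(v)>\lambda_j|v|_1^2$ for every nonzero $v$ in the span of their nodal functions, contrary to the max-min principle.

Hence $X=\{x:\alpha_x>C_0\mu\}$ has at most $C_1M$ elements. Also, the $i$-th largest of the numbers $\tilde\alpha_x=\min(\alpha_x,C_0\mu)$ is at most $C_0\Lambda_{\lceil i/C_1\rceil}$. So any $j$ of them have sum at most $C_0C_1A(j)$.

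*Step 2: a function that equals $w$ on $X$.* Orient the edges of the triangles of $\Omega_k$. Let $df$ be the difference of the nodal values of $f$ along an edge, and let $\langle f\rangle$ be their mean. Put $E(f,f')=\sum df\,df'$, summed over the edges. Then $E(f)\asymp|f|_1^2$, and
$$E(f,f')=\sum_xf'(x)\,\mathcal Lf(x),\qquad\mathcal Lf(x)=\sum_{x'\sim x}(f(x)-f(x')).$$

Let $p\in V_k$ minimize $E(p)$ subject to $p=1$ on $X$. Then $\mathcal Lp=0$ at the interior nodes outside $X$, and $0\le p\le1$ by the maximum principle for graphs. At a boundary node $y$, put $g(y)=-\mathcal Lp(y)$. Since $\mathcal Lp$ sums to zero,
$$0\le g(y)\lesssim1,\qquad\sum_yg(y)=\sum_{x\in X}\mathcal Lp(x)\lesssim M.\tag{10}$$

Let $v=pU\in V_k$, with products taken node by node. Then $v=w$ on $X$. On an edge $xx'$ we have the identity
$$(dv)^2=p(x)p(x')(dU)^2+dp\;d(pU^2).$$
Summing it over the edges gives
$$E(v)\le E(U)+\sum_{x\in X}U(x)^2\mathcal Lp(x)=E(U)+\sum_yg(y)U(y)^2+E(p,U^2).$$
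Since $\langle U\rangle\,dp=dv-\langle p\rangle\,dU$ and $\langle p\rangle\ge0$,
$$E(p,U^2)=2\sum\langle U\rangle\,dp\,dU\le2E(v,U)\le\tfrac12E(v)+2E(U).$$
Consequently
$$E(v)\le6E(U)+2\sum_yg(y)U(y)^2.\tag{11}$$

*Step 3: conclusion.* By (5) and the triangle inequality, $\varepsilon_k(u)\le2a_k(w-v)+2\mu|v|_1^2$. The function $w-v$ vanishes on $X$ and on $\partial\Omega_k$, hence on every triangle where $\alpha>C_0\mu$. With $\tilde\alpha=\min(\alpha,C_0\mu)$ we thus get
$$\varepsilon_k(u)\lesssim\int_{\Omega_k}\tilde\alpha|\nabla w|^2+\mu|v|_1^2 .$$
On a triangle without interior vertices, $w=0$. On a triangle $\tau$ with an interior vertex $x$, we have $w=U-\sum_yU(y)\phi_y$, where $y$ runs over the boundary vertices of $\tau$. Therefore
$$\int_\tau\tilde\alpha|\nabla w|^2\lesssim\int_\tau\alpha|\nabla u|^2+\tilde\alpha_x\sum_yU(y)^2 .$$
Together with (11), this proves (9) for
$$\sigma(y)=\mu g(y)+\sum_{x\sim y,\ x\text{ interior}}\tilde\alpha_x .$$
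By (10), the first term contributes $\lesssim\mu\min(\#Y,M)\le A(\#Y)$ to the sum in (8). The second contributes $\lesssim A(\#Y)$, by Step 1 and the bounded degree of the nodes. $\Box$

### Weighted trace estimates

Let $\omega\ge0$ be a bounded measurable function on a segment $I$. We write $f_Y$ for the mean of $f$ over $Y\subset I$, and we set
$$J(I)=\sup_{Y\subset I,\ |Y|>0}\ \ln\frac{e|I|}{|Y|}\int_Y\omega .$$
The next lemma is a form of Maz'ya's capacitary inequality.

**Lemma 3.** *If $I$ is a side of a square $Q$ and $f\in H^1(Q)$, then $\int_I\omega\,(f-f_I)^2\lesssim J(I)\,|f|^2_{H^1(Q)}$.*

**Proof.** By scaling, let $Q=(0,1)^2$. We first show that
$$|f_Y-f_I|^2\lesssim\ln(e/|Y|)\,|f|^2_{H^1(Q)}.\tag{12}$$
Take coefficients with respect to $\sqrt2\cos(\pi jx)$, $j\ge1$. Separation of variables gives the trace estimate $\sum_j\pi j\tanh(\pi j)\hat f_j^2\le|f|^2_{H^1(Q)}$. The function $\chi=1_Y/|Y|$ satisfies $\hat\chi_j^2\le2$ and $\sum_j\hat\chi_j^2\le1/|Y|$. Splitting at $j=1/|Y|$ yields $\sum_j\hat\chi_j^2/j\le2\ln(e/|Y|)+1$. Since $f_Y-f_I=\sum_j\hat f_j\hat\chi_j$, the Cauchy–Schwarz inequality gives (12).

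Let $c$ be a median of $f$ on $I$, and let $F$ be the positive or the negative part of $f-c$. For $i\in\mathbb Z$ put
$$F_i=\min((F-2^i)_+,2^i),\qquad Y_i=\{x\in I:F(x)\ge2^{i+1}\}.$$
Then $F_i=2^i$ on $Y_i$, while $(F_i)_I\le2^{i-1}$. Applying (12) to $F_i$ gives $4^i\int_{Y_i}\omega\lesssim J(I)|F_i|^2_{H^1(Q)}$. Hence
$$\int_I\omega F^2\le\sum_i4^{i+2}\int_{Y_i}\omega\lesssim J(I)\sum_i|F_i|^2_{H^1(Q)}\le J(I)|f|^2_{H^1(Q)} .$$
Finally, (12) with $Y=\{f\ge c\}$ and $Y=\{f\le c\}$ gives $|c-f_I|\lesssim|f|_{H^1(Q)}$. As $\int_I\omega\le J(I)$, we may replace $c$ by $f_I$. $\Box$

**Lemma 4.** *Let $\sigma\ge0$ satisfy (8), and let $r\ge1$ be an integer. There are at most $r-1$ linear functionals of $U$ such that, whenever they all vanish,*
$$\sum_y\sigma(y)U(y)^2\lesssim\frac{\Phi_r(\Lambda)}r\,|u|_1^2 .$$

**Proof.** Spread each mass $\sigma(y)$ uniformly over the boundary edge that follows $y$, and call the resulting density $\omega$. Since $U$ is linear on each edge, $\sum_y\sigma(y)U(y)^2\lesssim\int_{\partial\Omega_k}\omega U^2$.

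For measurable $Y\subset\partial\Omega_k$ we have $\int_Y\omega=\sum_y\theta_y\sigma(y)$, with $0\le\theta_y\le1$ and $\sum_y\theta_y\lesssim|Y|/h$. For a given $\sum_y\theta_y$, this is largest when the largest values of $\sigma$ are used first. So (8) implies
$$\int_Y\omega\lesssim A(|Y|/h).\tag{13}$$
We now pull everything back to $(0,H)^2$, which changes only the constants.

Let $I$ be a side of this square. We claim that any $m\le r$ non-overlapping intervals $I_i\subset I$ satisfy
$$\sum_{i=1}^mJ(I_i)\le C_2\Phi_r,\qquad C_2\lesssim1.\tag{14}$$
Choose sets $Y_i\subset I_i$ of positive measure, and group them by the integer $l\ge0$ for which $2^l\le\ln(e|I_i|/|Y_i|)<2^{l+1}$. The sets in group $l$ have total measure at most $He^{1-2^l}=ht_l$. By (13), they contribute $\lesssim2^lA(t_l)$. At most $r$ groups occur, which proves (14).

In particular $J(I)\lesssim\Phi_1$. By (2) we have $U_I^2\lesssim|u|_1^2$, so Lemma 3 gives $\int_I\omega U^2\lesssim\Phi_1|u|_1^2$. This settles the case $r\le4$ without any functionals.

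For $r\ge5$, put $m=\lfloor(r-1)/4\rfloor\ge r/8$. As $\omega$ is bounded, $J$ depends continuously on the endpoints of an interval and tends to zero with its length. Starting at one end of $I$, cut off intervals with $J=2C_2\Phi_r/m$ for as long as possible. By (14), this happens at most $m-1$ times. Thus $I$ is divided into at most $m$ intervals, each with $J\lesssim\Phi_r/r$.

Take as functionals the means of $U$ over these intervals, on all four sides. There are at most $4m\le r-1$ of them. The squares erected inwards on the intervals of one side do not overlap. Applying Lemma 3 to each square and summing completes the proof. $\Box$

### Estimates of the local distances

**Lemma 5.** *The following hold for all $u$.*

(i) *For SUBD, $\varepsilon_k(u)\lesssim\Phi_1(\Lambda)\,a_k(u)$.*

(ii) *For LAYER, $\varepsilon_k(u)\lesssim\nu^k_{M+1}\,n\min(n,\rho_k)\,a_k(u)$.*

(iii) *If $r=M+1\le n$, there is a space $W_k$, independent of $u$ and of dimension at most $2M$, for which $\varepsilon_k(u)\lesssim r^{-1}\Phi_r(\Lambda)\,a_k(u)$.*

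*In each case the factor in front of $a_k(u)$ is at least one.*

**Proof.** (i) Combine Lemma 2 with Lemma 4 for $r=1$, and use $1\le\mu\le A(n)\le\Phi_1$.

(ii) We combine the arguments of [2] and [5]. The function $I_0u-\bar u_k=\sum_yU(y)\phi_y$ is supported in the layer, so
$$b_k^{\rm LAYER}(w)\lesssim a_k(u)+\underline\alpha_{k,\delta}\sum_yU(y)^2 .$$
By (2), the last term is $\lesssim\rho_kn\,a_k(u)$. The discrete Poincaré inequality on the boundary cycle, which has $\lesssim n$ nodes, gives $\sum_yU(y)^2\lesssim n^2|u|^2_{H^1(\Omega_k^\delta)}$. So the same term is also $\lesssim n^2a_k(u)$. Now use the LAYER version of (5).

(iii) Let $W$ be the SUBD space, and let $Tu$ be the component of $w$ that is $a_k$-orthogonal to $W$. We have $\mu r=A(r)\le A(n)\le\Phi_r$. Hence Lemmas 2 and 4 give
$$a_k(Tz)\lesssim r^{-1}\Phi_r\,a_k(z)$$
for all $z$ in a subspace $Z$ of codimension at most $M$.

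Both $T$ and the functionals defining $Z$ annihilate constants. We may therefore work modulo constants, where $a_k$ is an inner product. Put $W_k=W+T(Z^\perp)$. If $z$ is the orthogonal projection of $u$ onto $Z$, then $\varepsilon_k(u)\le a_k(Tz)$ and $a_k(z)\le a_k(u)$. $\Box$

**Remark 3.** The NOSAS eigenvalues [9, (3.1)] are those of the quotient $a_k(u)/a_k(z)$. Here $u$ is discrete $a_k$-harmonic, and $z$ has the same boundary values and vanishes at the interior nodes. Let $\mathbf 1_k\in V_k$ equal one at the interior nodes. Then $u-z=w+\bar u_k\mathbf 1_k$ and $a_k(z)=a_k(u)+a_k(u-z)$.

If $u-z$ is orthogonal to $\mathbf 1_k$ and to the space of Lemma 5(iii), then $a_k(u-z)\le\varepsilon_k(u)$. Hence, for $r=M+1\le n$, all but at most $2M+1$ of the NOSAS eigenvalues are $\gtrsim r/\Phi_r(\Lambda^k)$.

Conversely, a NOSAS coarse space with fewer than $M$ eigenvectors in $\Omega_1$ lies in a space (4) with $\dim W_1\le M$. By (3), shrinking the coarse space cannot increase $\lambda_{\min}(P)$. Since our lower bounds are proved for $\gamma$, Theorems 2(c) and 3(b) also apply to this NOSAS method with exact solvers.

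## 6 Extremal coefficients

We work in the model geometry, with coordinates scaled so that $h=1$ and $\Omega_1=(0,n)^2$. Let $x_i=(i,1)$, and let $\tau_i$ be the triangle with vertices $(i-1,0)$, $(i,0)$ and $x_i$. Then
$$\int_{\tau_i}|\nabla v|^2=\tfrac12v(x_i)^2\qquad\forall v\in V_1.\tag{15}$$

### Test functions

Let $m\ge1$ be an integer, let $L\ge1/2$, and put $R=\lceil2me^L\rceil\le3me^L$. A *cell of type $(m,L)$* is a segment $[c-R,c+3R]$ of the bottom side of $\Omega_1$, with $c$ an integer. Its *core triangles* are $\tau_{c+1},\dots,\tau_{c+m}$. Its *test function* $u\in V^h$ has the nodal values
$$u(x)=\zeta(x-(c,0))-\zeta(x-(c+2R,0)),\qquad\zeta(x)=\min\Big(1,\ \frac1L\ln_+\frac{2me^L}{|x|_\infty}\Big).$$
This function has the following properties.

* It is supported in $[c-R,c+3R]\times[-R,R]$, and $R\le n/4$.
* It has $\bar u_1=0$, so $w_1=u$ at the interior nodes of $\Omega_1$.
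* It equals one on the core triangles and on the strip $[c+1,c+m]\times[1,2]$.
* It satisfies $|u|^2_{H^1(\Omega)}\lesssim1/L$ and $|\nabla u|\lesssim1/m$.

For the last property, note that $O(j)$ edges join the levels $|x|_\infty=j$ and $|x|_\infty=j+1$. Along each of them $\zeta$ changes by at most $1/(Lj)$, and it changes only if $2m\le j<R$. The energy is therefore $\lesssim(L+1)/L^2\lesssim1/L$.

Cells of types $(m_q,L_q)$ fit side by side, with non-overlapping supports, provided that
$$12\sum_qm_qe^{L_q}\le n.\tag{16}$$
We will also use that
$$\ln\frac n{12j}\ge\max\Big(1,\frac{\ell(j)}4\Big)\qquad\text{for }1\le j\le n/48.\tag{17}$$

### Lower bounds for the selected eigenfunctions

The following lemma lets us use up the $M$ selected eigenfunctions in a way that does not help to approximate a given test function.

**Lemma 6.** *Let $\alpha^0$ be a coefficient with forms $a^0$ and $a_1^0$. Let $D$ be a union of triangles of $\Omega_1$ such that*
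$$Z=\{v\in V_1:\nabla v=0\text{ on }D\}$$
*has codimension $M$. Put $\alpha=\alpha^0+\eta1_D$, and suppose that the form $b$ of the chosen type on $\Omega_1$ does not depend on $\eta\ge0$. Then:*

(i) *The first $M$ eigenvalues tend to infinity with $\eta$. For $i\ge1$, eigenvalue number $M+i$ is at most the $i$-th largest eigenvalue of $a_1^0$ relative to $b$ on $Z$.*

(ii) *Let $0\ne u\in V^h$ satisfy $\nabla u=0$ on $D$ and $w_1\in Z$. If $M_1=M$ and $\eta$ is large enough, then $\gamma\ge a_1^0(w_1)/(2a^0(u))$.*

**Proof.** The form $\int_D|\nabla v|^2$ is positive definite on an $M$-dimensional complement of $Z$, and $a_1=a_1^0$ on $Z$. So (i) follows from the max-min principle and interlacing.

Let $(\lambda_j,\psi_j)$ be the eigenpairs of the chosen type, with $b(\psi_j)=1$. As $w_1\in Z$, we have $a_1(w_1,\cdot)=a_1^0(w_1,\cdot)$, and hence
$$\varepsilon_1(u)=a_1^0(w_1)-\sum_{j\le M}\frac{a_1^0(w_1,\psi_j)^2}{\lambda_j}.$$
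The numerators are bounded uniformly in $\eta$, so the sum tends to zero. Since $a(u)=a^0(u)$, part (ii) follows. $\Box$

To adjust the codimension we use the following sets. For $0\le M'\le n^2/4$, take the first $M'$ interior nodes of $\Omega_1$, listed row by row from the top. For each such node $(i,y)$, take the triangle with vertices $(i,y)$, $(i,y+1)$ and $(i+1,y+1)$. Let $D(M')$ be the union of these triangles.

By induction on the rows, a function in $V_1$ has zero gradient on $D(M')$ exactly when it vanishes at the $M'$ nodes. The set $D(M')$ lies in the upper half of $\Omega_1$, where all test functions vanish. If $M'<n$, it lies in the layer.

**Proof of Theorem 1(b).** By (6) and the concavity of $A$, there is an integer $j\le n/48$ with $\ell(j)A(j)\gtrsim\Phi_1(\Lambda)$. Take one cell of type $(j,\ln(n/(12j)))$, with test function $u$.

Put $m=\max(1,\lfloor(M+1)/2\rfloor)$, so that $M+1\le3m$. Let $\alpha^0$ equal
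$$\beta_i=\Lambda_{M+1+(i-m)_+}\quad\text{on }\tau_{c+i},\qquad i=1,\dots,j,$$
and one elsewhere. For $i\le m$ we have $\beta_i=\Lambda_1$. For $i>m$ we have $M+1+i-m\le3i-2$. In both cases $\beta_i\ge\Lambda_{3i-2}$, and so
$$\sum_{i\le j}\beta_i\ge A(3j)/3\ge A(j)/3.\tag{18}$$

We now tie together the first $m'=\min(m,j)$ core triangles, so that they produce only one discarded eigenvalue. If $m'=1$, put $D=D(M)$. Otherwise $2m'-1\le M$, and we put
$$D=\big([c+1,c+m']\times[1,2]\big)\cup D(M-2m'+1).$$
The strip has $2m'$ nodes, all interior, so it imposes $2m'-1$ conditions. In either case $Z$ has codimension $M$, and $v(x_{c+1})=\dots=v(x_{c+m'})$ for $v\in Z$. Since $\underline\alpha_1=1$ for all $\eta$, Lemma 6 applies with $b(v)=|v|^2_{H^1(\Omega_1)}$.

Clearly $a_1^0\le\Lambda_{M+1}b$. For $i\ge2$, impose on $v\in Z$ the conditions $v(x_{c+1})=0$ and $v(x_{c+s})=0$ for $m<s\le\min(j,m+i-2)$. There are at most $i-1$ of them, and they make $v$ vanish on every triangle where $\alpha^0>\Lambda_{M+i}$. Thus Lemma 6(i) gives $\lambda^1_{M+i}\le\Lambda_{M+i}$ for all $i\ge1$. For large $\eta$, the first $M$ eigenvalues exceed $\Lambda_1$.

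The test function satisfies the hypotheses of Lemma 6(ii). Its gradient vanishes wherever $\alpha^0\ne1$, so $a^0(u)\lesssim1/\ell(j)$ by (17). By (15) and (18), $a_1^0(w_1)\ge A(j)/6$. Hence $\kappa\ge\gamma\gtrsim\ell(j)A(j)\gtrsim\Phi_1(\Lambda)$. $\Box$

**Proof of Theorem 2(b).** Take one cell of type $(m,1)$ with $m=\lfloor n/48\rfloor$, and let $u$ be its test function. Define
$$\alpha^0=\begin{cases}\rho\,(1+(\mu-1)m/2)&\text{on }\tau_{c+1},\\ \rho&\text{on the rest of }\Omega_1^\delta,\\ \rho m^2&\text{on }[c+1,c+m]\times[1,2],\\ 1&\text{elsewhere,}\end{cases}$$
and let $D=D(M)\subset\Omega_1^\delta$. Then $\rho_1=\rho$, and $b=b_1^{\rm LAYER}$ does not depend on $\eta$.

For $v\in V_1$ write $v_i=v(x_{c+i})$. The strip lies outside the layer, so
$$b(v)\ge\frac\rho2\sum_{i\le m}v_i^2+\frac{\rho m^2}2\sum_{i<m}(v_{i+1}-v_i)^2\ge\frac{\rho m}4v_1^2 .$$
The second inequality follows by summing $v_1^2\le2v_i^2+2m\sum_{s<m}(v_{s+1}-v_s)^2$ over $i$. By (15),
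$$a_1^0(v)-b(v)=(\mu-1)\frac{\rho m}4v_1^2\le(\mu-1)\,b(v).$$
This difference has rank at most one. Lemma 6(i) therefore gives the stated properties of the eigenvalues for large $\eta$.

By (15) again, $a_1^0(w_1)\ge\mu\rho m/4$. The gradient of $u$ vanishes on $\tau_{c+1}$ and on the strip. Its support contains $O(m)$ layer triangles, on which $|\nabla u|\lesssim1/m$. Hence $a^0(u)\lesssim1+\rho/m$, and Lemma 6(ii) yields
$$\kappa\ge\gamma\gtrsim\frac{\mu\rho m}{1+\rho/m}\gtrsim\mu\,n\min(n,\rho).\qquad\Box$$

### Lower bounds for every enrichment

**Lemma 7.** *Suppose that $r$ cells lie side by side, with test functions $u_1,\dots,u_r$. Suppose that, for each $q$, the values of $\alpha$ on the core triangles of cell $q$ have sum at least $K\,a(u_q)$. Then every enrichment with $\dim W_1<r$ has $\kappa\ge\gamma\ge K/2$.*

**Proof.** There is a nonzero combination $u=\sum_q\xi_qu_q$ whose $w_1$ is $a_1$-orthogonal to $W_1$. By (15), and since the supports do not overlap,
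$$\varepsilon_1(u)=a_1(w_1)\ge\frac K2\sum_q\xi_q^2\,a(u_q)=\frac K2\,a(u).\qquad\Box$$

**Proof of Theorem 2(c).** The coefficient is constant on every layer, so $b_k^{\rm LAYER}=a_k$ and all $\nu_j^k$ equal one. Take $r=M+1$ cells of type $(m,1)$ with $m=\lfloor n/(48r)\rfloor$. They satisfy (16). In each cell the core values have sum $nm$, and $a(u_q)\lesssim1+n/m\lesssim n/m$. Lemma 7 gives $\kappa\gtrsim m^2\gtrsim(n/r)^2$. $\Box$

**Proof of Theorem 3(b).** It suffices to find $r$ disjoint finite sets $G_q$ of positive integers, and numbers $L_q\ge1/2$, such that
$$12\sum_q\#G_q\,e^{L_q}\le n,\qquad L_q\sum_{i\in G_q}\Lambda_i\gtrsim\frac{\Phi_r}r\quad\text{for each }q.\tag{19}$$
Indeed, take cells of types $(\#G_q,L_q)$. Put the values $\Lambda_i$, $i\in G_q$, on the core triangles of cell $q$, and let $\alpha=1$ elsewhere. At most $j-1$ conditions make a function in $V_1$ vanish on all triangles where $\alpha>\Lambda_j$, so $\lambda_j^1\le\Lambda_j$. Moreover $a(u_q)\lesssim1/L_q$, and Lemma 7 gives the theorem.

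To find the sets, write $\mu=\Lambda_1=\dots=\Lambda_r$ and $t_l'=t_l/48$. Let $l_0$ be the first $l$ with $t_l'\le r$. For $l<l_0$, let $B_l$ be the set of integers in $(t_{l+1}',t_l']$, and put $s_l=2^l\sum_{i\in B_l}\Lambda_i$. For $l\ge l_0$, put $s_l=0$. Let $S$ be the sum of the $r$ largest $s_l$. We claim that
$$\Phi_r\lesssim\mu r\ell(r)+S.\tag{20}$$

By concavity, $A(t_l)\le48A(t_l')$. For $l\ge l_0$, the numbers $2^lA(t_l')=\mu2^lt_l'$ decrease at least geometrically with ratio $2/e$. The first of them is at most $\mu t_{l_0}'\ell(t_{l_0}')\le\mu r\ell(r)$. For $l<l_0$ we have $2^l<\ell(r)$ and
$$2^lA(t_l')\le2^{l+1}\mu r+\sum_{d\ge0}2^{-d}s_{l+d}.$$
Summed over any $r$ or fewer such $l$, this gives at most $4\mu r\ell(r)+2S$. This proves (20).

If $S\le4\mu r\ell(r)$, take $G_q=\{q\}$ and $L_q=\ln(n/(12r))$. Then (19) follows from (17) and (20).

Otherwise put $\theta=S/(4r)$. Then $\theta>\mu\ell(r)$, and $\theta\gtrsim\Phi_r/r$ by (20). Every $i\in B_l$ satisfies $2^l\Lambda_i\le\theta$. Collecting indices greedily, we can therefore cut from $B_l$ at least $s_l/(2\theta)-1$ disjoint sets $G$ with
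$$\theta\le2^l\sum_{i\in G}\Lambda_i<2\theta .$$
The $r$ largest $s_l$ yield at least $S/(2\theta)-r=r$ such sets. Keep $r$ of them, and assign $L=2^{l-1}$ to a set cut from $B_l$. The second condition in (19) then holds. So does the first, because
$$12\sum_q\#G_q\,e^{L_q}\le12\sum_{l\ge0}t_l'\,e^{2^{l-1}}=\frac n4\sum_{l\ge0}e^{1-2^{l-1}}<n.\qquad\Box$$
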